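\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Distributed Bandits on $d$-regular Graphs: A Counterexample\\ and a Short Proof of a Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We revisit the group regret bound of Madhushani and Leonard for $K$ agents that use an Upper Confidence Bound (UCB) rule and share rewards over a $d$-regular graph whose links work with probability $p$. The bound has leading factor $K/(1+pd)$. It cannot be proved at full strength, because it is false: on complete bipartite graphs with Gaussian rewards, its coefficient of $\log T$ is too small by a factor that grows linearly in $d$. We give a short proof of a corrected bound for the same rule on every graph, using one supermartingale and one telescoping sum. The original inequality follows, with its original leading constant, whenever $p$ times the least adjacency eigenvalue is at least $-2$. This covers complete graphs and cycles for all $p$.
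\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that face the same uncertain options can divide the cost of exploration by sharing what they observe. How much they save depends on who does the exploring. If all agents explore equally on a $d$-regular network whose links work with probability $p$, each expects to see $1+pd$ samples for every one it takes. A decentralized rule, however, need not divide the work equally.

The stochastic multi-armed bandit problem measures the cost of exploration by the regret $R(T)$ accumulated over $T$ steps. The paper \cite{lai} identified logarithmic growth as the optimal rate, and the paper \cite{auer} gave the finite-time analysis of UCB rules on which we build.

The papers \cite{kolla,source,onemore} studied UCB agents that observe the rewards of their neighbors. The paper \cite{kolla} treated reliable links and showed that on a star the center stops exploring, which leaves the other agents to learn alone. The paper \cite{onemore} treated random link failures on general graphs by means of clique covers. Our subject is Theorem~1 of Madhushani and Leonard \cite{source}. In the notation recalled below, and with $L_T=\log(T^{\xi+1}K)$, it asserts that on every $d$-regular graph
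\begin{align}
\E(R(T))&\le \sum_{i}\frac{K}{1+pd}\frac{8\sigma_i^2}{\Delta_i}L_T\nonumber\\
&\quad+\sum_{i}\frac{2\Delta_i\left((\xi^2+\xi)\log(d+1)+1\right)}{\xi^2\log\zeta}.\label{eq:claim}
\end{align}
Sums over $i$ run over suboptimal options, and $\zeta>1$ is an unspecified constant. It must not depend on $T$, since otherwise \eqref{eq:claim} is vacuous.

We do not give a proof of \eqref{eq:claim} in this generality. We show that none exists, even if $\zeta$ may depend on the whole problem instance (Theorem~\ref{thm:counter}). In its place we prove a bound for every graph (Theorem~\ref{thm:main}), in which $K/(1+pd)$ is replaced by a constant $\gamma$ defined through a quadratic form. We then recover \eqref{eq:claim} on all regular graphs with $\gamma<2K/(1+pd)$ (Corollary~\ref{cor:recover}). We know of no earlier counterexample or correction.

Two of our ideas come from the economics of public goods on networks. The paper \cite{bk} described equilibria in which an independent set of agents supplies all the effort, and our counterexample shows that UCB agents can fall into this pattern. The paper \cite{bkd} analyzed such games with the quadratic form that we use, and identified the role of the least eigenvalue.

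Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the sampling rule. Section~\ref{sec:analysis} proves the corrected bound, specializes it to regular graphs and compares it with earlier bounds. Section~\ref{sec:counter} proves the counterexample and can be read independently of Section~\ref{sec:analysis}. Section~\ref{sec:discussion} discusses the scope of the results and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

There are $K$ agents and $N$ options. The reward $X_i$ of option $i$ has mean $\mu_i$ and is sub-Gaussian with variance proxy $\sigma_i^2>0$, that is, $\E(e^{s(X_i-\mu_i)})\le e^{s^2\sigma_i^2/2}$ for all real $s$. Let $i^*$ be an option of largest mean, and put $\Delta_i=\mu_{i^*}-\mu_i$.

The agents are the vertices of a simple undirected graph $G$ with adjacency matrix $A$. At time $t$, agent $k$ chooses an option $\varphi_t^k$ and observes its reward. Each edge works with probability $p$, and when it does, its two endpoints also observe each other's choice and reward at time $t$.

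Our bound depends on the network through
\begin{align}
M=I+pA,\qquad
\gamma=\max_{x\ge0,\ x\ne0}\frac{(\one^\top x)^2}{x^\top Mx},\label{eq:gamma}
\end{align}
where $\one$ is the all-ones vector. Inequalities between vectors are coordinatewise.

\section{Algorithm}\label{sec:algorithm}

We analyze the rule of \cite{source}. Up to time $t$, let $n_i^k(t)$ count the choices of option $i$ by agent $k$. Let $N_i^k(t)$ and $S_i^k(t)$ be the number and the sum of all rewards of option $i$ that $k$ has observed, including its own. Put $\widehat\mu_i^k(t)=S_i^k(t)/N_i^k(t)$.

\begin{assumption}\normalfont
The values $K$ and $\sigma_1,\dots,\sigma_N$ are available to every agent.
\end{assumption}

\begin{assumption}\label{asm:indep}\normalfont
Given the past and the choices at time $t$, all rewards and edge states at time $t$ are drawn independently from their respective distributions.
\end{assumption}

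\begin{definition}\label{def:rule}{\bf (Sampling Rule)}
Fix $\xi>1$ and let $L_t=\log(t^{\xi+1}K)$. At times $t\le N$, every agent chooses option $t$. For $t\ge N$, the choice $\varphi_{t+1}^k$ is any maximizer of
\begin{align*}
Q_i^k(t)=\widehat\mu_i^k(t)+C_i^k(t),\qquad
C_i^k(t)=\sigma_i\sqrt{\frac{2L_t}{N_i^k(t)}}.
\end{align*}
\end{definition}

The paper \cite{source} leaves the first steps unspecified, so we have used the standard initialization of \cite{auer,kolla}. Remark~\ref{rem:init} shows that a random start does not rescue \eqref{eq:claim}.

We will use the following standard fact. List the rewards of option $i$ observed by agent $k$ in order of time and then of agent index, and extend the list by fresh draws if it is finite. Whether a reward enters the list is decided independently of its value. The list is therefore an i.i.d.\ sequence with the law of $X_i$, and $\widehat\mu_i^k(t)$ is the average of its first $N_i^k(t)$ entries.

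\section{Performance Analysis}\label{sec:analysis}

The group regret is
\begin{align}
R(T)=\sum_i\Delta_i\sum_{k=1}^K n_i^k(T).\label{eq:regret}
\end{align}
We fix a suboptimal option $i$, write $\Delta=\Delta_i$ and $\sigma=\sigma_i$, and count the choices of $i$ up to time $T$.

Call a choice $\varphi_{t+1}^k=i$ \emph{exceptional} if $t\ge N$ and $Q_{i^*}^k(t)<\mu_{i^*}$, and \emph{ordinary} otherwise. As in \cite{auer}, Chernoff's bound and a union bound over the at most $Kt$ values of $N_{i^*}^k(t)$ give
\begin{align}
\Prob\left(Q_{i^*}^k(t)<\mu_{i^*}\right)\le Kt\,e^{-L_t}=t^{-\xi}.\label{eq:exceptional}
\end{align}
So the group makes at most $K\xi/(\xi-1)$ exceptional choices in expectation.

To count the ordinary choices, define
\begin{align*}
U^k(t)&=\left(\mu_i+\tfrac{\Delta}{2}\right)N_i^k(t)-S_i^k(t),\\
W^k(t)&=\sum_{j=1}^K M_{kj}\,n_i^j(t).
\end{align*}
For Gaussian rewards, $U^k$ is a multiple of the usual log-likelihood ratio of the mean $\mu_i$ against $\mu_{i^*}$. The count $W^k$ weights each choice of $i$ by the probability that $k$ observes it.

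An ordinary choice at time $t+1\le T$ with $t\ge N$ has $Q_i^k(t)\ge\mu_i+\Delta$. Multiplying by $n=N_i^k(t)$ and completing the square gives
\begin{align}
U^k(t)\le\sigma\sqrt{2L_Tn}-\frac{\Delta n}{2}\le\frac{\sigma^2L_T}{\Delta}.\label{eq:U}
\end{align}
This also holds for the initial choice of $i$, where $U^k(t)=n=0$.

First, we show that a bound on $U^k$ is a bound on $W^k$. A single supermartingale handles both the reward noise and the link failures.

\begin{lemma}\label{lem:tail}
For $0<c<1$, the nonnegative random variable $D^k=\sup_{t\ge0}\left(W^k(t)-\frac{2}{c\Delta}U^k(t)\right)$ satisfies
\begin{align*}
\E(D^k)\le\frac{4\sigma^2+\Delta^2}{2c(1-c)\Delta^2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $s=(1-c)\Delta/(\sigma^2+\Delta^2/4)$, $h=(s\Delta-s^2\sigma^2)/2$ and $\beta=cs\Delta/2$. Then $0\le h\le s\Delta/2$, so
\begin{align*}
1-e^{-h}\ge h-\frac{h^2}{2}\ge\frac{s\Delta}{2}-\frac{s^2}{2}\left(\sigma^2+\frac{\Delta^2}{4}\right)=\beta.
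\end{align*}
A choice of $i$ by agent $j$ adds $w=M_{kj}$ to $W^k$. With probability $w$ it adds $\mu_i+\Delta/2-X_i$ to $U^k$, and otherwise it adds nothing. It thus multiplies $e^{-sU^k}$ by a factor whose conditional mean is at most $1-w+we^{-h}\le e^{-\beta w}$.

By Assumption~\ref{asm:indep}, the factors from one time step are conditionally independent. Hence $Z_t=e^{\beta W^k(t)-sU^k(t)}$ is a nonnegative supermartingale with $Z_0=1$. Ville's maximal inequality \cite[Ch.~3]{ls} states that any such process has $\Prob(\sup_tZ_t>z)\le1/z$ for $z>0$. Therefore $\Prob(D^k>x)\le e^{-\beta x}$ and $\E(D^k)\le1/\beta$, which is the stated bound.
\end{proof}

By \eqref{eq:U}, if agent $k$ makes an ordinary choice at time $t\le T$, then
\begin{align}
W^k(t-1)\le\eta+D^k,\qquad\eta=\frac{2\sigma^2L_T}{c\Delta^2}.\label{eq:W}
\end{align}
Second, we count these choices on each sample path.

\begin{lemma}\label{lem:count}
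The number of ordinary choices of $i$ up to time $T$ is at most $2\gamma\eta+\sum_{k=1}^K(D^k+2)$.
\end{lemma}

\begin{proof}
Let $a_t\in\{0,1\}^K$ indicate the agents $k$ with $\varphi_t^k=i$ and $W^k(t)\le\eta$. Put $x_t=a_1+\dots+a_t$ and $x_0=0$. Since $(Mx_{t-1})_k\le(Mx_t)_k\le W^k(t)$ and $M$ is symmetric,
\begin{align*}
x_t^\top Mx_t-x_{t-1}^\top Mx_{t-1}&=a_t^\top M(x_t+x_{t-1})\\
&\le2\eta\,\one^\top a_t.
\end{align*}
Summing over $t$ and using \eqref{eq:gamma} gives
\begin{align*}
(\one^\top x_T)^2\le\gamma\,x_T^\top Mx_T\le2\gamma\eta\,\one^\top x_T.
\end{align*}
So $x_T$ counts at most $2\gamma\eta$ choices.

Let the remaining ordinary choices of agent $k$ occur at times $t_1<\dots<t_r$. Then $W^k(t_1)>\eta$, and each of them raises $W^k$ by at least one. If $r\ge2$, then \eqref{eq:W} gives $\eta+r-2<W^k(t_r-1)\le\eta+D^k$. In all cases $r\le D^k+2$.
\end{proof}

The corrected bound follows.

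\begin{theorem}\label{thm:main}
Let $K$ agents follow Definition~\ref{def:rule} on any graph $G$, with edge failure probability $1-p\in[0,1]$. For every $0<c<1$ and $T\ge1$,
\begin{align*}
\E(R(T))&\le\sum_i\frac{\sigma_i^2}{\Delta_i}\left(\frac{4\gamma}{c}L_T+\frac{2K}{c(1-c)}\right)\\
&\quad+\sum_iK\Delta_i\left(2+\frac{1}{2c(1-c)}+\frac{\xi}{\xi-1}\right).
\end{align*}
In particular, with $c=1/2$,
\begin{align}
\E(R(T))&\le\sum_i\frac{8\sigma_i^2}{\Delta_i}\left(\gamma L_T+K\right)\nonumber\\
&\quad+\sum_iK\Delta_i\left(4+\frac{\xi}{\xi-1}\right).\label{eq:half}
\end{align}
\end{theorem}

\begin{proof}
Take expectations in Lemma~\ref{lem:count} using Lemma~\ref{lem:tail}, add the exceptional choices bounded through \eqref{eq:exceptional}, and substitute in \eqref{eq:regret}.
\end{proof}

\subsection{Regular and Complete Communication Graphs}

Let $G$ be $d$-regular with $d\ge1$. Let $-\lambda$ be the least eigenvalue of $A$, and put $q=\min\{p,1/\lambda\}$. Then
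\begin{align}
\frac{K}{1+pd}\le\gamma\le\frac{K}{1+qd}.\label{eq:spectral}
\end{align}
The left inequality comes from taking $x=\one$. The right one is the argument behind Hoffman's ratio bound \cite{haemers}. The matrix $I+qA$ is positive semidefinite and has $\one$ as an eigenvector with eigenvalue $1+qd$. So for $x\ge0$,
\begin{align*}
x^\top Mx\ge x^\top(I+qA)x\ge\frac{1+qd}{K}(\one^\top x)^2.
\end{align*}
If $p\lambda\le1$, then $\gamma=K/(1+pd)$, and the $L_T$ term of \eqref{eq:half} is exactly that of \eqref{eq:claim}. Taking $c$ closer to one gives \eqref{eq:claim} itself, in a wider range.

\begin{corollary}\label{cor:recover}
Suppose that $G$ is $d$-regular and $\gamma<2K/(1+pd)$, which is the case if $p\lambda\le2$. Then there is a $\zeta>1$, depending only on $G$, $p$ and $\xi$, such that \eqref{eq:claim} holds for all $T$ and all sub-Gaussian reward distributions.
\end{corollary}

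\begin{proof}
If $p\lambda\le2$, then $q\ge p/2$, and \eqref{eq:spectral} gives $\gamma<2K/(1+pd)$. Choose $c<1$ with $4\gamma/c<8K/(1+pd)$, and then $T_0$ such that
\begin{align*}
\frac{4\gamma}{c}L_T+\frac{2K}{c(1-c)}\le\frac{8K}{1+pd}L_T\quad\text{for }T\ge T_0.
\end{align*}
Use Theorem~\ref{thm:main} for $T\ge T_0$, and $R(T)\le KT_0\sum_i\Delta_i$ for $T<T_0$. In both cases $\E(R(T))$ is at most the first sum in \eqref{eq:claim} plus $B\sum_i\Delta_i$, where $B$ depends only on $G$, $p$ and $\xi$. The coefficient of $\Delta_i$ in the second sum of \eqref{eq:claim} exceeds $B$ once $\zeta$ is close enough to one.
\end{proof}

The complete graph has $\lambda=1$ and every cycle has $\lambda\le2$. On these graphs \eqref{eq:claim} therefore holds for all $p$.

\begin{remark}
The dependence of $\zeta$ on the graph cannot be removed, even for complete graphs. At $T=N$ the regret equals $K\sum_i\Delta_i$. Letting all $\sigma_i\to0$ in \eqref{eq:claim} then forces $K\log\zeta\le4\log K+2$.
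\end{remark}

\subsection{Comparison with Previous Work}

The closest bound we know for general graphs is \cite[Theorem~1]{onemore}, which concerns the same rule without the factor $K$ inside the logarithm. When no messages are discarded, it multiplies $8(\xi+1)\sigma^2\log T/\Delta_i$ by $(1-p)K+p\bar\chi$, where $\bar\chi$ is the clique cover number of $G$. Its proof combines a peeling argument with an analysis of each clique. The argument in \cite{source} also imports a tail bound of peeling type. Our proof needs neither peeling nor a decomposition of the graph.

The factor $\gamma$ in \eqref{eq:half} is also never larger. Let $\alpha\le\bar\chi$ be the independence number of $G$. The Motzkin--Straus theorem \cite{ms} states that the minimum of $x^\top(I+A)x$ over $x\ge0$ with $\one^\top x=1$ is $1/\alpha$. Thus $\gamma=\alpha$ when $p=1$. In general, $M=(1-p)I+p(I+A)$ gives
\begin{align*}
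\gamma\le\left(\frac{1-p}{K}+\frac{p}{\alpha}\right)^{-1}\le(1-p)K+p\bar\chi.
\end{align*}
On the complete graph with $p=1/2$, for example, $\gamma<2$, whereas the last expression is $(K+1)/2$. This comparison concerns the coefficient of $\log T$. Our additive terms $K\sigma_i^2/\Delta_i$ do not appear in \cite{onemore}.

\section{Counterexample}\label{sec:counter}

We now show that \eqref{eq:claim} needs some hypothesis beyond regularity. On a complete bipartite graph, an agent that explores informs the whole opposite side and nobody else on its own side. Its own side must then explore next, and the imbalance grows.

\begin{theorem}\label{thm:counter}
Let $G$ be the complete bipartite graph with $d\ge3$ agents on each side, and let $p=1$. Let there be two Gaussian options with variances $\sigma_1^2=\sigma_2^2=1$ and gap $\mu_1-\mu_2=\Delta$. Fix $\xi>1$ and $\rho<1$. For all sufficiently large $\Delta$, the rule of Definition~\ref{def:rule} has
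\begin{align}
\liminf_{T\to\infty}\frac{\E(R(T))}{L_T}\ge\frac{2\rho d}{\Delta}.\label{eq:lower}
\end{align}
Consequently, for each $d\ge8$ there is an instance on which \eqref{eq:claim} fails for all large $T$, whatever the value of $\zeta>1$.
\end{theorem}

\begin{proof}
Write $N^k(t)=N_2^k(t)$ and $\theta_t=2L_t/\Delta^2$, so that $C_2^k(t)=\Delta\sqrt{\theta_t/N^k(t)}$. Fix $\delta\in(0,1)$ with
\begin{align*}
(1+\delta)^2<\frac{d+2}{d+1},\qquad\frac{1-\delta}{1+\delta}\ge\rho.
\end{align*}
Below, ``large $\Delta$'' means large in terms of $d$, $\xi$ and $\delta$ only.

Let $\Omega$ be the event that every running average of each of the $2K$ lists from Section~\ref{sec:algorithm} is within $\sqrt\Delta$ of its mean. For each list, the largest such deviation is almost surely finite by the strong law of large numbers, and its law does not depend on $\Delta$. So $\Prob(\Omega)\to1$ as $\Delta\to\infty$. We work on $\Omega$, with $t\ge2$.

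\emph{Step 1: only the least informed agents explore.}
If $\varphi_{t+1}^k=2$, then $C_2^k(t)\ge\Delta-2\sqrt\Delta$. For large $\Delta$ this gives
\begin{align}
\varphi_{t+1}^k=2\ \Longrightarrow\ N^k(t)\le(1+\delta)\theta_t.\label{eq:up}
\end{align}
Hence $n_2^k(t)\le1+2\theta_t$. Since $L_t/t$ is bounded, for large $\Delta$ we have
\begin{align}
N_1^k(t)&\ge t-1-2\theta_t\ge t/4,\nonumber\\
C_1^k(t)&\le\sqrt{8L_t/t}\le\sqrt\Delta.\label{eq:best}
\end{align}
So if $\varphi_{t+1}^k=1$, then $C_2^k(t)\le\Delta+3\sqrt\Delta$, which for large $\Delta$ gives $\theta_t\le(1+\delta/2)N^k(t)$.

For large $\Delta$ we also have $\theta_2\le1$ and $\theta_{t+1}-\theta_t\le\delta/2$. Induction on $t$ now shows that
\begin{align}
\theta_t\le(1+\delta)N^k(t)\quad\text{for all $k$ and all $t\ge2$}.\label{eq:down}
\end{align}
Indeed, if $\varphi_{t+1}^k=1$, then $\theta_{t+1}\le(1+\delta/2)N^k(t)+\delta/2$, which suffices because $N^k(t)\ge1$. If $\varphi_{t+1}^k=2$, the right side of \eqref{eq:down} grows by at least one. Combining \eqref{eq:up} and \eqref{eq:down},
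\begin{align}
\varphi_{t+1}^j=2\ \Longrightarrow\ N^j(t)<\frac{d+2}{d+1}\min_kN^k(t).\label{eq:least}
\end{align}

\emph{Step 2: a single agent explores first.}
Let $\tau+1\ge3$ be the first time after initialization at which some agent chooses option 2. For $2\le t\le\tau$, every agent has $N^k(t)=d+1$ and $\widehat\mu_2^k(t)=\widehat\mu_2^k(2)$. By \eqref{eq:down}, $\tau$ is finite. By \eqref{eq:up}, $\theta_\tau\ge1$. So $\tau$ is at least a deterministic time $t_\Delta$ that tends to infinity with $\Delta$.

Write $o(1)$ for quantities that tend to zero in probability as $\Delta\to\infty$. By \eqref{eq:best} and the strong law, $Q_1^k(t)=\mu_1+o(1)$ uniformly over $k$ and $t\ge t_\Delta-1$. Also $Q_2^k(\tau)=Q_2^k(\tau-1)+o(1)$, because $\sqrt{L_t}-\sqrt{L_{t-1}}\to0$. An agent $k$ that chooses option 2 at time $\tau+1$ chose option 1 at time $\tau$, so
\begin{align*}
Q_1^k(\tau)\le Q_2^k(\tau)\le Q_1^k(\tau-1)+o(1).
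\end{align*}
Thus $Q_2^k(\tau)=\mu_1+o(1)$. If there are two such agents $j\ne k$, then
\begin{align*}
\widehat\mu_2^j(2)-\widehat\mu_2^k(2)=Q_2^j(\tau)-Q_2^k(\tau)=o(1).
\end{align*}
Distinct agents have distinct closed neighborhoods. For each fixed pair, the left side is therefore a nondegenerate Gaussian variable whose law does not depend on $\Delta$. A union bound over the pairs shows that the probability of two such agents tends to zero.

For large $\Delta$ there is thus an event $\Omega'\subseteq\Omega$, of probability at least $1-\delta$, on which exactly one agent chooses option 2 at time $\tau+1$. Call its side $\mathcal A$ and the other side $\mathcal B$.

\emph{Step 3: on $\Omega'$, side $\mathcal B$ never explores again.}
Let $t\ge\tau+1$, and suppose that no agent of $\mathcal B$ has chosen option 2 at times $3,\dots,t$. This is true for $t=\tau+1$. For $k\in\mathcal A$ and $j\in\mathcal B$ we then have
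\begin{align*}
N^k(t)=n_2^k(t)+d,\qquad N^j(t)=1+\sum_{l\in\mathcal A}n_2^l(t).
\end{align*}
Let $m=\min_{k\in\mathcal A}n_2^k(t)$, so that $\min_kN^k(t)\le m+d$. If $m=1$, then $N^j(t)\ge d+2$ because of the choice at time $\tau+1$. If $m\ge2$, then, since $d\ge3$,
\begin{align*}
\frac{N^j(t)}{m+d}\ge\frac{1+dm}{m+d}\ge\frac{2d+1}{d+2}\ge\frac{d+2}{d+1}.
\end{align*}
In both cases \eqref{eq:least} rules out $\varphi_{t+1}^j=2$, and the claim follows by induction.

On $\Omega'$, each $k\in\mathcal A$ therefore has
\begin{align*}
n_2^k(T)=N^k(T)-d\ge\frac{\theta_T}{1+\delta}-d
\end{align*}
for all $T\ge2$, by \eqref{eq:down}. Since regret is nonnegative,
\begin{align*}
\E(R(T))\ge\frac{1-\delta}{1+\delta}\,\frac{2d}{\Delta}L_T-d^2\Delta,
\end{align*}
which proves \eqref{eq:lower}. Finally, $K=2d$, so the right side of \eqref{eq:claim} divided by $L_T$ tends to $16d/((d+1)\Delta)$. For $d\ge8$ and $\rho=9/10$, this is less than $2\rho d/\Delta$.
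\end{proof}

\begin{remark}
The ratio of the two coefficients is $\rho(d+1)/8$, so no absolute constant in place of $8$ repairs \eqref{eq:claim}. On these graphs $\gamma=\alpha=d$, and Theorem~\ref{thm:main} with $c\to1$ gives $\limsup_T\E(R(T))/L_T\le4d/\Delta$. The corrected coefficient is thus within a factor $2/\rho$ of the true one on these instances.
\end{remark}

\begin{remark}\label{rem:init}
Suppose instead that unobserved options have index $+\infty$ and that ties are broken by independent fair coins. The numbers $a$ and $b$ of agents on the two sides that start with option 2 are then independent binomials. With probability $1-O(d^{-1/2})$, we can name the sides $\mathcal A$ and $\mathcal B$ so that $0<b<a<d$. Every agent then observes both options at time 1, and Step 1 applies from $t=1$. Step 2 is not needed: in Step 3 we have $\min_kN^k(t)\le m+b$ and $N^j(t)\ge\max\{a,dm\}$, so the ratio is at least $d/(d-1)>(d+2)/(d+1)$ for every $m\ge0$. Hence \eqref{eq:claim} also fails under this convention, for large $d$.
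\end{remark}

\section{Discussion}\label{sec:discussion}

The argument of \cite{source} breaks in passing from its inequality (10) to its inequality (11). The first says, correctly, that each sample is observed by $1+pd$ agents on average. The second treats all these observations as reaching agents that still need them. In Theorem~\ref{thm:counter}, every shared sample of option 2 after initialization goes to side $\mathcal B$, which already has enough. Lemma~\ref{lem:count} replaces this step. The form $x_T^\top Mx_T$ credits a shared sample only in proportion to how much its recipient explores.

We have not classified the regular graphs on which \eqref{eq:claim} holds. The condition in Corollary~\ref{cor:recover} is sufficient, and we do not claim that it is necessary. The counterexample is proved for $p=1$ and a large gap, a case that lies within the hypotheses of \cite[Theorem~1]{source}.

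\section{Conclusions}\label{sec:conclusions}

Degree and link probability alone do not guarantee a $(1+pd)$-fold reduction in the regret of UCB agents, because identical agents on a regular graph can divide exploration unequally forever. A supermartingale and a telescoping quadratic form give a bound with factor $\gamma$ on every graph. This bound implies the inequality of \cite{source} when $p\lambda\le2$, and it has the correct order on the instances that refute that inequality.

\end{document}
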